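# The Minimax Risk of Sparse Bernoulli Estimation under Communication Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse Bernoulli model is a statistical description of gradient aggregation over limited links. Each of $n$ nodes holds a vector of $d$ independent bits whose means sum to at most $s$, and sends $k$ bits to a server that estimates these means. The known bounds on the squared error cover a restricted range of parameters and differ there by an unbounded factor. We determine the minimax risk up to universal constants for all $n,k\ge1$ and $1\le s\le d$. The upper bound uses independent encoders without shared randomness. The lower bound holds for fully interactive protocols with shared randomness, so these resources gain at most a constant factor. We also find the leading constant: when $nk\ge d$ and $n$, $d/s$ and $k/\log(d/s)$ tend to infinity, the risk is $(1+o(1))\max\{s^2\log_2(d/s)/(nk),\,s/n\}$.

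## I. Introduction

In distributed training, nodes often transmit only a few entries of each stochastic gradient. To study which entries should be sent, Barnes, Inan, Isik and Özgür [1] modeled the positions of the large entries by independent Bernoulli variables with total mean at most $s$. They showed that random subsampling has risk $O(s^2\log d/(nk))$ when $2\log d\le k\le s\log d$, which motivated their rTop-$k$ algorithm. They also proved the lower bound $\Omega(\max\{s^2\log(d/s)/(nk),s/n\})$ when $nk\ge d\log(d/s)$ and $s\le d/2$. These bounds can differ by a factor of order $\log d$. They also leave open short messages, small total budgets, and interaction.

Two endpoints of the problem are known for large $n$. Han, Özgür and Weissman [2] found the rate $\max\{d/(n2^k),1/n\}$ when the means sum to one and $n\ge d^2/\min\{d,2^k\}$, as well as the rate for $s=d$. The general interactive lower bounds in [3], [4] are based on Fisher information and Assouad's method.

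Later work concerns neighboring models. Sparse distributions with one categorical sample per node are studied in [5], [6]. The bounds in [5] leave a logarithmic gap, its scheme uses shared randomness, and its lower bound for locating the support assumes no interaction. Several samples per node, the closest analogue of $s>1$, are treated in [7], [8], up to logarithmic factors and in most regimes. For $\pm1$ vectors with a sparse mean, interaction saves a logarithmic factor [9]. Ye and Fan [10] find the first-order communication cost of approximating the empirical mean of a fixed number of sparse vectors in $\ell^1$.

We return to the model of [1] and determine its risk. Our contributions are as follows.

- We give a scheme with independent encoders that is order optimal for every $n,k,d,s$. It replaces $\log d$ by $\log(1+d/s)$ in the upper bound of [1], and it works down to one bit per node.
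- We prove a matching lower bound for blackboard protocols, with no condition on the sample size.
- We identify the exact leading constant in the sparse regime.

## II. Approach and Main Results

### A. Distributed Estimation in the Sparse Bernoulli Model

Let $1\le s\le d$, where $s$ need not be an integer, and put $D=d/s$. Node $i\in[n]$ observes an independent sample

$$X_i\sim P_\theta=\prod_{j=1}^d\mathrm{Bern}(\theta_j),\qquad \theta\in\Theta=\Big\{\theta\in[0,1]^d:\sum_j\theta_j\le s\Big\}.$$

The server forms an estimate $\hat\theta$ from the transcript $M$. The minimax risk is $\inf\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|_2^2$, with the infimum over protocols and estimators.

We write $\mathcal R_{\rm ind}$ for this risk in the setting of [1], where each node computes a $k$-bit message from its sample and private coins.

We write $\mathcal R_{\rm bb}$ for the risk of blackboard protocols with shared randomness [2]. Such a protocol is a binary tree whose internal vertices are owned by nodes. At each vertex the owner writes a bit, visible to everyone, that selects the next vertex. Each node owns exactly $k$ vertices on every path from the root to a leaf. Clearly $\mathcal R_{\rm bb}\le\mathcal R_{\rm ind}$.

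From now on logarithms are natural unless a base is shown, and $\lesssim,\gtrsim,\asymp$ hide universal constants. We often use the following fact for $0<u\le1$:

$$\frac{\log(1+ux)}{\log(1+x)}\ \text{ is nondecreasing in }x>0\text{ and is at least }u.\tag{1}$$

Indeed, with $y=\log(1+x)$ the numerator is $\log(1-u+ue^y)$. This is convex in $y$, with value $0$ and slope $u$ at $y=0$.

### B. Theoretical Results and Discussion

For $0<\varepsilon\le1$ define

$$N(\varepsilon)=\frac1\varepsilon\max\left\{1,\ \frac{s\log_2(1+D)}{k},\ \frac{s\log(1+\varepsilon D)}{\log(1+\varepsilon2^k)}\right\}.\tag{2}$$

Up to constants, this is the number of nodes needed for risk $\varepsilon s$.

**Theorem 1 (upper bound).** *There is a universal $C\ge1$ such that, for all $n,k,d,s$ and $\varepsilon\in(0,1]$, the condition $n\ge CN(\varepsilon)$ implies $\mathcal R_{\rm ind}\le C\varepsilon s$.*

The scheme is described in Section III and analyzed in Section IV. The next theorem, proved in Section V, shows that it is order optimal even among interactive protocols.

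**Theorem 2 (lower bound).** *There is a universal $c\in(0,1]$ such that, for all $n,k,d,s$ and $\varepsilon\in(0,1]$, the condition $n\le cN(\varepsilon)$ implies $\mathcal R_{\rm bb}\ge c\varepsilon s$.*

**Corollary 1.** *Let $\varepsilon_*$ solve $N(\varepsilon_*)=n$, with $\varepsilon_*=1$ if $N(1)>n$. Then*

$$\mathcal R_{\rm bb}\asymp\mathcal R_{\rm ind}\asymp s\varepsilon_*.$$

*In particular, for every $n$ and every $k\ge\log_2(d/s)$, both risks are of order*

$$\min\left\{s,\ \max\left\{\frac{s^2\log(1+d/s)}{nk},\ \frac sn\right\}\right\}.$$

*Proof.* If $2^k\ge D$, then (1) with $u=\varepsilon$ shows that the third term in (2) is at most the second. If $2^k<D$, then (1) with $u=2^k/D$ shows that the third term is nonincreasing in $\varepsilon$. So $\varepsilon N(\varepsilon)$ is always nonincreasing. Theorem 2 therefore applies at $\varepsilon=c\varepsilon_*$, and Theorem 1 applies at $\varepsilon=C\varepsilon_*$ if this is less than one. If $C\varepsilon_*\ge1$, use $\hat\theta=0$, whose risk is at most $s$. ∎

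When $2^k<D$, the third term in (2) dominates up to a constant. Solving for $\varepsilon_*$ between the break points $1$, $2^{-k}$ and $1/D$ gives the following rates, where $\ell_n=\log(e+d/n)$.

| Number of nodes | Order of the risk |
|---|---|
| $n\lesssim s\log(1+D)/k$ | $s$ |
| $s\log(1+D)/k\lesssim n\lesssim s2^k\log(1+D/2^k)$ | $\dfrac{s^2\ell_n}{n\log(e+s2^k\ell_n/n)}$ |
| $s2^k\log(1+D/2^k)\lesssim n\lesssim d^2/(s2^k)$ | $\sqrt{\dfrac{s^3}{n2^k}\log\Big(e+\dfrac{d^2}{sn2^k}\Big)}$ |
| $n\gtrsim d^2/(s2^k)$ | $\dfrac{sd}{n2^k}$ |

For short messages, the risk can thus exceed the lower bound of [1] by a factor of order $D/\log D$. For long messages, that bound turns out to be exact with constant one, once its logarithm is taken to base two.

**Theorem 3 (leading constant).** *Consider any sequence of parameters with $D\to\infty$ and $k/\log D\to\infty$, and let*

$$\mathcal R_0=\max\left\{\frac{s^2\log_2(d/s)}{nk},\ \frac sn\right\}.$$

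*Then $\mathcal R_{\rm ind}\le(1+o(1))\mathcal R_0$. If also $n\to\infty$ and $nk\ge d$, then both $\mathcal R_{\rm ind}$ and $\mathcal R_{\rm bb}$ equal $(1+o(1))\mathcal R_0$.*

The proof is in Section VI. In this regime, the centralized risk $s/n$ is attained to first order exactly when $k\ge(1-o(1))s\log_2(d/s)$.

## III. The Windowed Hashing Scheme

Naming a coordinate costs $\log_2d$ bits. To spend less, we assign each node a few *windows*, which are sets of about $d/(8s)$ coordinates, and let it send only a hash of the position of a one in each window. Splitting coordinates among nodes and hashing are familiar from [5], [11], [12]. We also use soft thresholding [13] and Newman's idea of replacing shared coins by a private choice from a fixed list of seeds [14].

The difficulty is that short messages leave room for very few seeds. For some $\theta$, certain coordinates then usually share their windows with other ones. We deal with this by combining two copies of the scheme that have different numbers of seeds.

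Fix $\varepsilon$ and a large universal constant $C_0\ge1$. Set

$$Q=\min\{2^k,\lceil1+D\rceil\},\quad r=\Big\lfloor\frac{k}{\log_2Q}\Big\rfloor,\quad G=\Big\lceil\frac{8s}r\Big\rceil,\quad L=rG,$$

$$T=\left\lceil\frac{C_0}\varepsilon\max\Big\{1,\frac{\log(1+\varepsilon D)}{\log(1+\varepsilon Q)}\Big\}\right\rceil.$$

Each copy has a parameter $u$, equal to $\varepsilon$ in the first copy and to $1$ in the second. Its threshold, number of seeds and number of labels are

$$\tau=\sqrt{\varepsilon u},\qquad R=\lfloor(1+uQ)^{1/3}\rfloor,\qquad K=\lfloor Q/R\rfloor.$$

We have $K\ge2$, because either $R=1$ or $Q\ge R^3-1\ge2R$.

**Encoding.** For every group $t\in[T]$ and seed $\sigma\in[R]$, fix a window map $w_{t\sigma}:[d]\to[L]$ and a label map $h_{t\sigma}:[d]\to[K]$. These deterministic maps are supplied by Lemma 2. The windows are the preimages of points under $w_{t\sigma}$.

Split $[L]$ into $G$ batches of size $r$, and assign two nodes to each pair of a group and a batch. Each node privately draws a uniform seed $\sigma$. It sends this seed and one symbol for each window in its batch, as follows.

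(i) The *label node* sends $h_{t\sigma}(l)$ if its sample has exactly one nonzero entry in the window, at coordinate $l$. Otherwise it sends a uniform element of $[K]$.

(ii) The *vacancy node* reports whether its sample is zero throughout the window.

A node has at most $RK^r\le Q^r\le2^k$ possible messages.

**Estimation.** A node *covers* $j$ if $w_{t\sigma}(j)$ lies in its batch for the seed it drew. A covering label node *matches* $j$ if its symbol for that window is $h_{t\sigma}(j)$. Define

$$Y_j=\frac{K}{(K-1)T}\sum_{\text{label nodes covering }j}\Big(\mathbf 1\{\text{the node matches }j\}-\frac1K\Big).$$

Let $V_j$ be $1/T$ times the number of vacancy nodes that cover $j$ and report its window empty. The estimate from this copy is

$$\tilde\theta_j=F\big((Y_j-4\tau)_+,V_j\big),\qquad F(y,z)=\frac{y}{\max\{y+z,1/2\}}.$$

The two copies run on disjoint sets of nodes. The server outputs $\hat\theta_j=\max\{\tilde\theta_j^{(1)},\tilde\theta_j^{(2)}\}$.

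## IV. Proof of Theorem 1

The scheme uses $4GT$ nodes, and $G\le1+16s(\log_2Q)/k$. If $Q\ge D$, then $T\le2C_0/\varepsilon$ and $\log Q\lesssim\log(1+D)$. If $Q<D$, then $Q=2^k$ and $G\lesssim s$. In both cases $4GT\lesssim C_0N(\varepsilon)$. It remains to show that the risk is $O(\varepsilon s)$. We consider one copy until Section IV-D.

### A. Preliminary Bounds

For both values of $u$,

$$\varepsilon T\log(1+uQ)\ge C_0\log(1+uD).\tag{3}$$

This is immediate if $u=\varepsilon$ or $Q\ge D$, and follows from (1) otherwise. Also $T\tau\ge T\varepsilon\ge1$.

Since $K\gtrsim Q^{2/3}$, inequality (3) with $u=1$ gives, for either copy,

$$\frac{\log(1+D)}{T\log(1+K)}\lesssim\varepsilon.\tag{4}$$

Since $R\gtrsim\log(1+uQ)$, (3) and (1) give, for $C_0$ large enough,

$$TR\ge16\,\frac u\varepsilon\log(1+D).\tag{5}$$

Put $\kappa=\min\{K\tau/R,R\}$ and $\Lambda=T\tau\log(1+\kappa)$. We have

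$$\kappa\gtrsim\frac\tau u\cdot\frac{uQ}{(1+uQ)^{2/3}},\qquad \frac\tau u\le1.$$

The inequality $1+x(1+x)^{-2/3}\ge(1+x)^{1/3}$ and (1) then give $\log(1+\kappa)\gtrsim(\tau/u)\log(1+uQ)$. As $\tau^2/u=\varepsilon$, (3) implies $\Lambda\ge10\log(1+uD)$ for $C_0$ large enough. Consequently,

$$d\Big(\frac{\tau}{T\kappa}+\frac1{T^2}\Big)e^{-\Lambda/10}\le\frac{d\tau^2}{1+uD}\Big(\frac1{\log(1+uD)}+1\Big)\le2\varepsilon s.\tag{6}$$

The first step uses $\tau/(T\kappa)\le\tau^2/\Lambda$ and $1/T\le\tau$. The second uses $(1+x)\log(1+x)\ge x$.

**Lemma 1.** *Let $J,v,z>0$. Suppose $J\zeta$ is a sum of independent centered variables, each bounded by one in absolute value, with total variance at most $Jv$. Put $\psi(x)=Jx\log(1+x/v)$ and $U=(|\zeta|-z)_+$. Then*

$$\mathbb E\big[U^2e^{\psi(U)/4}\big]\lesssim\Big(\frac vJ+\frac1{J^2}\Big)e^{-\psi(z)/2}.$$

*Proof.* Bennett's inequality [15] gives $\mathbb P(|\zeta|\ge x)\le2e^{-\psi(x)/2}$. Since $\psi(x)/x$ is increasing, $\psi$ is superadditive. Hence $\mathbb P(\psi(U)>y)\le2e^{-\psi(z)/2}e^{-y/2}$ for $y\ge0$, and integration gives

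$$\mathbb E\big[e^{\psi(U)/3}\mathbf 1\{U>0\}\big]\le6e^{-\psi(z)/2}.$$

Let $x_0=\sqrt{v/J}+1/J$. Then $\psi(x_0)\ge Jx_0^2/(x_0+v)\ge1$, so $x\le x_0(1+\psi(x))$ for all $x\ge0$. Thus $U^2e^{\psi(U)/4}\lesssim x_0^2e^{\psi(U)/3}\mathbf 1\{U>0\}$. ∎

### B. Choosing the Maps

For $x\in\{0,1\}^d$, write $|x|$ for its number of ones. Let $c_j(x)$ be the fraction of pairs $(t,\sigma)$ for which the window of $j$ contains some $l\ne j$ with $x_l=1$.

Let $b_j(x)$ be the average over $(t,\sigma)$ of the following quantity. It equals $\mathbf 1\{h_{t\sigma}(l)=h_{t\sigma}(j)\}-1/K$ if $x$ has a unique nonzero coordinate $l$ in the window of $j$ and $l\ne j$. It equals zero otherwise. In particular, $b_j(x)=0$ when $x_j=1$.

Put $a_j=1-\mathbb E_\theta c_j(X)$ and $\beta_j=\mathbb E_\theta b_j(X)$. For each $(t,\sigma)$, exactly one node of each type is responsible for the window of $j$, and it draws $\sigma$ with probability $1/R$. Also, $c_j(X)$ is independent of the $j$th coordinate of $X$. Therefore

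$$\mathbb EY_j=a_j\theta_j+\frac K{K-1}\beta_j,\qquad \mathbb EV_j=a_j(1-\theta_j),\qquad \operatorname{Var}V_j\le\frac1T.\tag{7}$$

Let $\mathcal B=\{j:a_j<1/2\}$ be the set of crowded coordinates, and let $f_j=(|\beta_j|-\tau/R)_+$.

**Lemma 2.** *There is a choice of the maps for which, simultaneously for all $\theta\in\Theta$,*

$$|\mathcal B|\lesssim\frac{\varepsilon s}u,\qquad R\sum_jf_j^2\lesssim\varepsilon s.$$

*Proof.* Choose all values of all maps independently and uniformly, and put $J=TR$. Fix $x$, and condition on the values of the maps on the support of $x$. The pairs $(c_j(x),b_j(x))$ with $x_j=0$ are then independent across $j$.

For such $j$, $Jc_j(x)$ is a sum of $J$ independent Bernoulli variables with means at most $|x|/L$. So $\mathbb Ee^{Jc_j(x)}\le e^{2J|x|/L}$, and by (5),

$$\mathbb E\exp\Big(J\big(c_j(x)-2|x|/L-1/16\big)_+\Big)\le1+e^{-J/16}\le1+\frac sd.$$

It follows that $\mathbb Ee^{\Phi_1(x)}\le1$, where

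$$\Phi_1(x)=J\sum_{j:x_j=0}\big(c_j(x)-2|x|/L-1/16\big)_+-s.$$

Next, $b_j(x)$ satisfies the hypothesis of Lemma 1 with $v=1/K\le\tau/\kappa$. Let $U_j=(|b_j(x)|-\tau/R)_+\le1$ and $\lambda=J\log(1+K)/4$. By (1), $\lambda U_j^2\le\psi(U_j)/4$. Moreover, $\psi(\tau/R)\ge\Lambda$. Using $e^y\le1+ye^y$, Lemma 1 and (6), we obtain

$$\mathbb Ee^{\lambda U_j^2}\le1+C_1\lambda\frac{\varepsilon s}{Rd}$$

for a universal $C_1$. Thus $\mathbb Ee^{\Phi_2(x)}\le1$, where

$$\Phi_2(x)=\lambda\Big(\sum_j(|b_j(x)|-\tau/R)_+^2-C_1\varepsilon s/R\Big).$$

Let $\mu=\mathrm{Bern}(1/(1+D))^{\otimes d}$. Some choice of the maps satisfies $\sum_x\mu(x)(e^{\Phi_1(x)}+e^{\Phi_2(x)})\le2$. For this choice and every $x$,

$$\max\{\Phi_1(x),\Phi_2(x)\}\le\log\frac2{\mu(x)}\le\log2+s+|x|\log(1+D).\tag{8}$$

The right side has mean $O(s\log(1+D))$ under every $P_\theta$ with $\theta\in\Theta$. Average the bound on $\Phi_2$ under $P_\theta$. Jensen's inequality and (4) give the second claim.

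For the first claim, average the bound on $\Phi_1$ over $X'\sim P_{\theta/2}$. We can generate $X'$ by keeping each one of $X$ with probability $1/2$, so $\mathbb Ec_j(X')\ge(1-a_j)/2$. The event $X'_j=0$ has probability at least $1/2$ and is independent of $c_j(X')$. Given this event, $2|X'|/L$ has mean at most $s/L\le1/8$.

Each $j\in\mathcal B$ therefore contributes at least $\frac12(\frac14-\frac18-\frac1{16})=\frac1{32}$ to the mean of the sum in $\Phi_1$. By (8) and (5), $|\mathcal B|\lesssim s\log(1+D)/J\lesssim\varepsilon s/u$. ∎

### C. Sampling Error

Fix the maps from Lemma 2, and let $\Delta_j=(|Y_j-a_j\theta_j|-4\tau)_+$. We claim that

$$\sum_j\mathbb E\Delta_j^2\lesssim\varepsilon s.\tag{9}$$

Put $\zeta_j=\frac{K-1}K(Y_j-\mathbb EY_j)$. By (7), $\Delta_j\le2(|\zeta_j|-\tau)_++2f_j$. Lemma 2 controls $\sum_jf_j^2$, so it suffices to bound the first part.

The variable $T\zeta_j$ is a sum of independent centered terms, one for each label node, each bounded by one. The expected number of label nodes covering $j$ is $T$. The expected number matching $j$ is at most $T(1/K+\theta_j+|\beta_j|)$. So the total variance is at most $T(2/K+\theta_j+|\beta_j|)$.

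Let $\nu=\tau/\kappa$, which is at least both $1/K$ and $\tau/R$. Since $f_j\le\tau/R+Rf_j^2/\tau$, the total variance is at most $T(4\nu+g_j)$, where

$$g_j=\theta_j+Rf_j^2/\tau.$$

If $g_j\le\nu$, apply Lemma 1 with $J=T$, $v=5\nu$ and $z=\tau$. By (1), $\psi(\tau)\ge\Lambda/5$. By (6), these coordinates contribute $O(\varepsilon s)$ to $\sum_j\mathbb E(|\zeta_j|-\tau)_+^2$.

If $g_j>\nu$, then $\mathbb E\zeta_j^2\le5g_j/T$. These coordinates contribute at most

$$\frac{5s}T+\frac{5R}{T\tau}\sum_jf_j^2\lesssim\varepsilon s.$$

This proves (9).

### D. Combining the Two Copies

For $y,z\ge0$, the function $F$ is nondecreasing and $2$-Lipschitz in $y$, and $4y$-Lipschitz in $z$. Furthermore,

$$F(a_j\theta_j,\mathbb EV_j)=\theta_j\min\{1,2a_j\},$$

$$a_j\theta_j-8\tau-\Delta_j\le(Y_j-4\tau)_+\le a_j\theta_j+\Delta_j.$$

With $\rho_j=2\Delta_j+4\theta_j|V_j-\mathbb EV_j|$, it follows that

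$$0\le\tilde\theta_j\le\theta_j+\rho_j\ \text{ for all }j,\qquad \tilde\theta_j\ge\theta_j-16\tau-\rho_j\ \text{ for }j\notin\mathcal B.$$

By (7) and (9), $\sum_j\mathbb E\rho_j^2\lesssim\varepsilon s$.

The thresholds of the two copies are $\varepsilon$ and $\sqrt\varepsilon$. The maximum of their estimates therefore satisfies

$$|\hat\theta_j-\theta_j|\le\rho_j^{(1)}+\rho_j^{(2)}+\min\{\theta_j,16\varepsilon\}+16\sqrt\varepsilon\,\mathbf 1\{j\in\mathcal B^{(1)}\}+\mathbf 1\{j\in\mathcal B^{(2)}\}.$$

We have $\sum_j\min\{\theta_j,16\varepsilon\}^2\le16\varepsilon s$. Lemma 2 gives $|\mathcal B^{(1)}|\lesssim s$ and $|\mathcal B^{(2)}|\lesssim\varepsilon s$. Squaring and summing yields $\mathbb E\|\hat\theta-\theta\|_2^2\lesssim\varepsilon s$. ∎

## V. Proof of Theorem 2

We bound Bayes risks, so we may fix all coins and assume that the protocol is deterministic. As in [2], each leaf $y$ has sets $A_{i,y}\subseteq\{0,1\}^d$ such that $M=y$ exactly when $X_i\in A_{i,y}$ for all $i$.

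Suppose the nodes in a set $I$ write fair random bits, while the others follow the protocol with samples from a distribution $P$. Summing the probabilities of the leaves gives

$$\sum_y\prod_{i\notin I}P(A_{i,y})=2^{k|I|}.\tag{10}$$

In particular,

$$\mathbb E_\theta\big[1/P_\theta(A_{i,M})\big]\le2^k.\tag{11}$$

### A. Estimating Values on a Known Support

The first lemma follows the Fisher information method of [1], [3], keeping the constants needed for Theorem 3.

**Lemma 3.** *Let $m\le d$ be a positive integer, $0<p\le1/4$, $mp\le s$ and $0<\eta\le1/2$. Then*

$$\frac1{\mathcal R_{\rm bb}}\le\frac{n}{(1-\eta)^2(1-p)^2}\min\left\{\frac1{mp},\ \frac{2^k}{m^2p},\ \frac{k}{(mp)^2\log_2\frac{1-p}p}\right\}+\frac{4\pi^2}{\eta^2mp^2}.$$

*Proof.* Restrict $\theta_1,\dots,\theta_m$ to $[(1-\eta)p,p]$ and set the other coordinates to zero. Let $I_M(\theta)$ be the Fisher information matrix of the transcript. The van Trees inequality [16], with independent squared-cosine priors, bounds the Bayes risk below by

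$$\frac{m^2}{\sup_\theta\operatorname{Tr}I_M(\theta)+4\pi^2m/(\eta p)^2}.\tag{12}$$

Write $v_j=\theta_j(1-\theta_j)$ and $q_{ij}=\mathbb E_\theta[X_{ij}\mid M]$. The $j$th score of $M$ is $\sum_i(q_{ij}-\theta_j)/v_j$. The samples are independent given $M$, so for $i\ne i'$,

$$\mathbb E(q_{ij}-\theta_j)(q_{i'j}-\theta_j)=\mathbb E(X_{ij}-\theta_j)(X_{i'j}-\theta_j)=0.$$

Hence $\operatorname{Tr}I_M=\sum_i\sum_{j\le m}\mathbb E(q_{ij}-\theta_j)^2/v_j^2$. For each $i$ we have three bounds:

$$\mathbb E(q_{ij}-\theta_j)^2\le v_j,\qquad \sum_{j\le m}\frac{(q_{ij}-\theta_j)^2}{v_j}\le\frac1{P_\theta(A_{i,M})},$$

$$\log\frac{1-p}p\sum_{j\le m}(q_{ij}-\theta_j)^2\le\sum_{j\le m}\mathrm{kl}(q_{ij}\|\theta_j)\le\log\frac1{P_\theta(A_{i,M})}.$$

The first is Jensen's inequality. The second is Bessel's inequality for the indicator of $A_{i,M}$. The third uses superadditivity of relative entropy with respect to a product measure, together with the binary relative entropy bound [17]

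$$\mathrm{kl}(q\|t)\ge\frac{(q-t)^2}{1-2t}\log\frac{1-t}t\qquad(0<t<1/2,\ 0\le q\le1).$$

Now take expectations. By (11) and Jensen's inequality, $\mathbb E\log(1/P_\theta(A_{i,M}))\le k\log2$. With $v=(1-\eta)p(1-p)\le v_j$, we get

$$\operatorname{Tr}I_M\le n\min\left\{\frac mv,\ \frac{2^k}v,\ \frac{k}{v^2\log_2\frac{1-p}p}\right\}.$$

Substitution in (12) proves the lemma. ∎

### B. Locating the Support

Interaction can make the posterior of the support highly dependent, so we avoid tracking it. Instead we reveal a random half of the support and use that half to predict the entire transcript. Reference distributions built from part of the data appear in [18], and in Blanc's analysis of adaptive subsampling queries [19]. Here we combine this idea with hypercontractivity and (10).

**Lemma 4.** *Let $0<p\le1/4$ and let $\xi$ be uniform on $\{\pm1\}^m$. Suppose $A\subseteq\{0,1\}^m$ has probability $a>0$ under $\mathrm{Bern}(p)^{\otimes m}$ and probability $a_\xi$ under $\prod_l\mathrm{Bern}(p(1+\xi_l))$. Then*

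$$\mathbb E_\xi\log\frac a{a_\xi+p}\le260\min\Big\{1,\frac pa\Big\}.$$

*Proof.* If $a\le p$, the left side is nonpositive. Assume $a>p$. Expand $\mathbf 1_A$ in the orthonormal basis $\prod_{l\in S}\frac{x_l-p}{\sqrt{p(1-p)}}$, $S\subseteq[m]$, with coefficients $\alpha_S$. Then $\sum_S\alpha_S^2=a$ and

$$a_\xi-a=\sum_{S\ne\emptyset}\alpha_S\Big(\frac p{1-p}\Big)^{|S|/2}\prod_{l\in S}\xi_l.$$

Bonami's inequality [20] states that $(\mathbb Ef^4)^{1/2}\le\sum_S3^{|S|}\gamma_S^2$ for $f=\sum_S\gamma_S\prod_{l\in S}\xi_l$. Since $3p/(1-p)\le4p\le1$, the variable $\delta=(a_\xi-a)/a$ satisfies

$$\mathbb E\delta=0,\qquad \mathbb E\delta^2\le(\mathbb E\delta^4)^{1/2}\le4p/a.$$

If $\delta\ge-1/2$, the logarithm in the lemma is at most $-\log(1+\delta)\le-\delta+\delta^2$. If $\delta<-1/2$, it is at most $\log(a/p)\le16\delta^4a/p$. In both cases it is at most $-\delta+\delta^2+16\delta^4a/p$, whose mean is at most $260p/a$. ∎

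**Lemma 5.** *Let $m\ge1$ and $b\ge4$ be integers with $mb\le d$. Let $0<p\le1/4$ and $mp\le s$. If $\mathcal R_{\rm bb}<mp^2/8$, then*

$$n\gtrsim\frac{m\log b}{\log(1+p2^k)}.$$

*Proof.* Take $m$ disjoint blocks of $b$ coordinates. Choose a uniform coordinate $Z_l$ in block $l$, independently across blocks. Let $\theta$ equal $p$ on these coordinates and zero elsewhere. Fix a deterministic protocol and estimator with Bayes risk below $mp^2/8$.

Draw uniform signs $\xi\in\{\pm1\}^m$ independently of $(Z,M)$. Let $H$ consist of $\xi$ and the locations $Z_l$ with $\xi_l=1$. Let $\tilde P_H$ be the product Bernoulli distribution with mean $2p$ at these revealed locations and zero elsewhere. Define

$$q_H(y)=\prod_{i=1}^n\frac{\tilde P_H(A_{i,y})+p}{1+p2^k}.$$

Expanding the product and applying (10) shows that $\sum_yq_H(y)=1$. Since $q_H$ depends only on $H$,

$$I(Z;M\mid H)\le\mathbb E\log\frac{\mathbb P(M\mid Z)}{q_H(M)}=n\log(1+p2^k)+\sum_i\mathbb E\log\frac{P_\theta(A_{i,M})}{\tilde P_H(A_{i,M})+p}.$$

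Given $(Z,M)$, the signs are still uniform. Apply Lemma 4 to $A_{i,M}$, restricted to vectors supported on $\{Z_1,\dots,Z_m\}$. By (11), each term of the sum is at most $260\min\{1,p2^k\}$. Hence

$$I(Z;M\mid H)\lesssim n\log(1+p2^k).\tag{13}$$

For the other direction, estimate $Z_l$ by a coordinate that maximizes $\hat\theta$ in block $l$. A mistake forces squared error at least $p^2/2$ in that block. The error probability, averaged over blocks, is therefore at most $1/4$.

The $Z_l$ are independent, and each is hidden from $H$ with probability $1/2$. The chain rule and Fano's inequality give

$$I(Z;M\mid H)\ge\frac12\sum_lI(Z_l;M)\ge\frac m2\Big(\frac34\log b-\log2\Big)\ge\frac m8\log b.$$

Together with (13), this proves the lemma. ∎

### C. Combining the Bounds

It suffices to show that $\mathcal R_{\rm bb}<c_0\varepsilon s$ implies $n\gtrsim N(\varepsilon)$, for a small universal $c_0$. Take

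$$m=\min\{d,\lceil s/\varepsilon\rceil\},\qquad p=\frac s{4m}.$$

Then $p\le1/4$ and $mp^2\ge\varepsilon s/32$. Apply Lemma 3 with $\eta=1/2$. For small $c_0$ its last term is at most half of its left side, so

$$n\gtrsim\frac1\varepsilon\max\Big\{1,\ \frac m{2^k},\ \frac{s\log(1/p)}k\Big\}.\tag{14}$$

Suppose first that $\varepsilon D\le8$. Then $m\ge d/8$ and $1/p\ge\max\{4,D/2\}$, so (14) gives the first two terms of (2). The third term matters only if $2^k<D$. In that case $\varepsilon2^k\le8$, so this term is $O(d/2^k)$ and is also covered by (14).

Suppose now that $\varepsilon D>8$. Then $s/\varepsilon\le m\le2s/\varepsilon$ and $p\le\varepsilon$. The integer $b=\lfloor d/m\rfloor$ is at least $\max\{4,\varepsilon D/4\}$. Lemma 5 gives

$$n\gtrsim\frac s\varepsilon\cdot\frac{\log(1+\varepsilon D)}{\log(1+\varepsilon2^k)}\gtrsim\frac{s\log(1+\varepsilon D)}{\varepsilon k}.\tag{15}$$

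This covers the third term of (2), and (14) covers the first. The second follows by adding (14) and (15), because $\log(1+D)\le\log(1+\varepsilon D)+\log(1/p)$. ∎

## VI. Proof of Theorem 3

### A. Lower Bound

Apply Lemma 3 with a fixed $\eta$ and $m=\lfloor s/p\rfloor$. If $p\to0$ and $p\ge1/D$, then $m\le d$ and $mp\sim s$.

First take $p=(\log D)^2/D$, so that $\log_2\frac{1-p}p\sim\log_2D$. Since $nk\ge d$, the last term in Lemma 3 is $o(nk/(s^2\log D))$. This gives

$$\mathcal R_{\rm bb}\ge\big((1-\eta)^2-o(1)\big)\frac{s^2\log_2D}{nk}.$$

Next take $p=\max\{1/D,n^{-1/2}\}$. The last term is now $o(n/s)$, so $\mathcal R_{\rm bb}\ge((1-\eta)^2-o(1))s/n$. Letting $\eta\to0$ proves the lower bound.

### B. Upper Bound

We apply the subsampling estimator of [1] inside windows. Fix $\delta\in(0,1)$. With notation local to this subsection, put

$$\ell=\log_2D,\quad r=\Big\lfloor\frac{(1-\delta)k}\ell\Big\rfloor,\quad G=\Big\lceil\frac s{r\ell}\Big\rceil,\quad W=\Big\lceil\frac dG\Big\rceil\le2Dr\ell.$$

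Both $r$ and $\ell$ tend to infinity. Since $\delta$ is arbitrary, it suffices to achieve risk $(1+o(1))\frac sn\max\{1,s/r\}$. The zero estimator does so if $s>nr$, so assume $s\le nr$. Then either $G=1$ or $G\le2s/(r\ell)\le2n/\ell$. In both cases $T=\lfloor n/G\rfloor\sim n/G$.

**Partitions.** Let $s'=\lceil s\rceil$ and $R=\lceil9W^2\log(eD)\rceil$. We claim that there are $R$ partitions of $[d]$, each into $G$ windows of size at most $W$, such that

$$\frac1R\sum_{\sigma=1}^R\sum_{g=1}^G\lambda_{\sigma g}^2\le2s'+\frac{s'^2}G\qquad\text{for all }\theta\in\Theta.\tag{16}$$

Here $\lambda_{\sigma g}$ is the sum of $\theta$ over window $g$ of partition $\sigma$.

Generate the partitions independently, each by a uniform injection of $[d]$ into $G$ windows of $W$ slots. Suppose $\theta$ is the indicator of a set of size $s'$. Then $\sum_g\lambda_{\sigma g}^2$ has mean at most $s'+s'^2/G$, and exchanging the contents of two slots changes it by at most $2W$.

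Exposing the positions of the $s'$ elements in all $R$ partitions gives a martingale with $Rs'$ increments, each bounded by $2W$. By Azuma's inequality, (16) fails for this set with probability at most $e^{-Rs'/(8W^2)}$. There are at most $(eD)^{s'}$ such sets, so some choice of partitions works for all of them.

Every $\theta\in\Theta$ is dominated coordinatewise by a convex combination of these indicators. Monotonicity and convexity now give (16).

**Scheme.** Assign $T$ nodes to each $g\in[G]$. Such a node draws a uniform $\sigma\in[R]$ and counts the number $J$ of ones of its sample in window $g$ of partition $\sigma$. It sends $\sigma$, $J$, and a uniform subset of $\min\{J,r\}$ of those ones.

There are at most $R(W+1)(2eD\ell)^r$ messages. They require $(1+o(1))r\ell$ bits, which is eventually at most $k$.

The server gives each listed coordinate the weight $\max\{1,J/r\}$, sums over the nodes, and divides by $T$. This estimator is unbiased. The weighted vector of one node has squared norm $J\max\{1,J/r\}$. By independence of the nodes,

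$$\mathbb E\|\hat\theta-\theta\|_2^2\le\frac1{TR}\sum_{\sigma,g}\mathbb E\big[J_{\sigma g}\max\{1,J_{\sigma g}/r\}\big],\tag{17}$$

where $J_{\sigma g}$ is the count in window $g$ of partition $\sigma$.

If $G\ge2$, each expectation in (17) is at most $2\lambda_{\sigma g}+\lambda_{\sigma g}^2/r$. Also $s/(Gr)\ge\ell/2\to\infty$. By (16), the risk is at most

$$\frac1T\Big(2s+\frac{2s'}r+\frac{s'^2}{Gr}\Big)=(1+o(1))\frac{s^2}{nr}.$$

If $G=1$, then $T=n$ and $J=|X|$ has mean and variance at most $s$. Conditioning on each coordinate being one gives

$$\mathbb E\big[J\max\{1,J/r\}\big]\le s\,\mathbb E\max\Big\{1,\frac{1+J}r\Big\}\le s\Big(\max\Big\{1,\frac sr\Big\}+\frac{1+\sqrt s}r\Big).$$

Since $(1+\sqrt s)/r\le2r^{-1/2}\max\{1,s/r\}$, the risk is at most $(1+o(1))\frac sn\max\{1,s/r\}$. ∎

## References

[1] L. P. Barnes, H. A. Inan, B. Isik, and A. Özgür, "rTop-$k$: A statistical estimation approach to distributed SGD," arXiv:2005.10761, 2020.

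[2] Y. Han, A. Özgür, and T. Weissman, "Geometric lower bounds for distributed parameter estimation under communication constraints," COLT, 2018.

[3] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, 2020.

[4] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, "Unified lower bounds for interactive high-dimensional estimation under information constraints," arXiv:2010.06562.

[5] J. Acharya, P. Kairouz, Y. Liu, and Z. Sun, "Estimating sparse discrete distributions under local privacy and communication constraints," arXiv:2011.00083.

[6] W.-N. Chen, P. Kairouz, and A. Özgür, "Breaking the dimension dependence in sparse distribution estimation under communication constraints," arXiv:2106.08597.

[7] J. Acharya, C. L. Canonne, Y. Liu, Z. Sun, and H. Tyagi, "Distributed estimation with multiple samples per user: Sharp rates and phase transition," NeurIPS, 2021.

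[8] D. Yuan, T. Guo, and Z. Huang, "Adaptive refinement protocols for distributed distribution estimation under $\ell^p$-losses," arXiv:2410.06884.

[9] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, "The role of interactivity in structured estimation," COLT, 2022.

[10] F. Ye and Y. Fan, "Optimal communication for distributed sparse histogram aggregation," arXiv:2611.04285.

[11] J. Acharya, C. L. Canonne, and H. Tyagi, "Inference under information constraints II: Communication constraints and shared randomness," *IEEE Trans. Inf. Theory*, 2020.

[12] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," ICALP, 2002.

[13] D. L. Donoho and I. M. Johnstone, "Minimax risk over $\ell_p$-balls for $\ell_q$-error," *Probab. Theory Related Fields*, 1994.

[14] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, 1991.

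[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[17] E. Ordentlich and M. J. Weinberger, "A distribution dependent refinement of Pinsker's inequality," *IEEE Trans. Inf. Theory*, 2005.

[18] J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti, and D. M. Roy, "Information-theoretic generalization bounds for SGLD via data-dependent estimates," NeurIPS, 2019.

[19] G. Blanc, "Subsampling suffices for adaptive data analysis," arXiv:2302.08661.

[20] R. O'Donnell, *Analysis of Boolean Functions*, ch. 9. Cambridge University Press, 2014.
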